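# A Short Proof of the Yang–Xu Guarantee for Streaming Sparse PCA

Claude

*Autonomous unpublished manuscript*

## 1. Preliminaries

**Lemma 1.** *(Standard; see Section 4.2, (Vershynin, 2018)) The unit sphere of an $m$-dimensional Euclidean space has a subset $\mathcal N$ with $|\mathcal N|\le 5^m$ such that $\|\mathbf a\|\le 2\max_{\mathbf v\in\mathcal N}\langle \mathbf v,\mathbf a\rangle$ for every vector $\mathbf a$.*

*Proof.* Take a maximal $1/2$-separated subset of the sphere. The open balls of radius $1/4$ around its points are disjoint and lie in a ball of radius $5/4$, so it has at most $5^m$ points. By maximality, every unit vector $\mathbf a$ is within $1/2$ of some $\mathbf v\in\mathcal N$, and then $\langle\mathbf v,\mathbf a\rangle\ge 1/2$. □

For $\mathcal F\subseteq[p]$, let $\mathbf P_{\mathcal F}$ be the coordinate projector that sets the rows outside $\mathcal F$ to zero. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

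**Lemma 2.** *Let $\mathbf x_1,\dots,\mathbf x_B$ be independent $\mathcal N(0,\mathbf\Sigma)$ vectors in $\mathbb R^p$ with $\|\mathbf\Sigma\|_2\le L$, and let $\mathbf W=\frac1B\sum_t\mathbf x_t\mathbf x_t^\top-\mathbf\Sigma$. Fix $\mathbf Q\in\mathbb R^{p\times k}$ with orthonormal columns and a set $\mathcal F$ with $|\mathcal F|\le m$. Then for $0<\xi\le L$,*

$$\mathbb P\big[\|\mathbf P_{\mathcal F}\mathbf W\mathbf Q\|_F>\xi\big]\le 5^{km}\exp\left(-\frac{B\xi^2}{32L^2}\right).$$

*Proof.* Fix $\mathbf V\in\mathbb R^{p\times k}$ with $\|\mathbf V\|_F=1$, and put $\zeta_t=\langle\mathbf V,(\mathbf x_t\mathbf x_t^\top-\mathbf\Sigma)\mathbf Q\rangle/L$. The symmetric part of $\mathbf\Sigma^{1/2}\mathbf Q\mathbf V^\top\mathbf\Sigma^{1/2}/L$ has Frobenius norm at most one, so its eigenvalues satisfy $\sum_i a_i^2\le1$. Diagonalizing it shows that $\zeta_t$ is distributed as $\sum_i a_i(g_i^2-1)$, where the $g_i$ are independent standard normal variables.

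For $|v|\le1/4$ we have $\log\mathbb E e^{v(g_i^2-1)}=\sum_{j\ge2}(2v)^j/(2j)\le2v^2$. Hence

$$\mathbb E e^{u\zeta_t}\le e^{2u^2}\qquad\text{for }0\le u\le 1/4.\tag{1}$$

Markov's inequality with $u=\xi/(8L)$ now gives

$$\mathbb P\left[\langle\mathbf V,\mathbf W\mathbf Q\rangle>\frac\xi2\right]\le\exp\left(2Bu^2-\frac{Bu\xi}{2L}\right)=\exp\left(-\frac{B\xi^2}{32L^2}\right).$$

The $p\times k$ matrices supported on the rows in $\mathcal F$ form a space of dimension at most $km$. Apply Lemma 1 in this space and take a union bound over $\mathbf V\in\mathcal N$. □

## 2. Proofs of the Performance Guarantees

In this section we prove the main theorem of Yang & Xu (2015), their Theorem 1, in the general form given as Theorem A-7 of their supplement. It appears below as Corollary 1, with the same hypotheses except that the factor $k^2$ in the block size is lowered to $k$. Their theorem on deflation is not treated.

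The original proof compares the new iterate with the Q-factor of an intermediate matrix. It needs one lemma for the power step, another based on the QR perturbation theorem of Chang (2012), and an induction that keeps the denominators of both lemmas positive. We instead compare the truncated matrix directly with the rank-$k$ signal, which is already row sparse and spans the target subspace. This gives a single linear inequality, Lemma 3, for the whole iteration. Together with Lemmas 1 and 2, it is all that the proof uses.

The ingredients are known. The factor-two estimate in Lemma 3 is the row version of the basic step in the analysis of iterative hard thresholding (Blumensath & Davies, 2009). Passing from a residual to an angle is the idea behind the $\sin\Theta$ theorems (Davis & Kahan, 1970; Wedin, 1972). Lee et al. (2013) combine thresholding with angle estimates in sparse matrix sensing. Lemma 2 is a standard net and Chernoff argument. Applying it to the current iterate relies on the freshness of each block, which Kumar et al. (2026) also exploit for the truncated power method.

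The closest other analyses concern different algorithms. Yuan & Zhang (2013) and Wang et al. (2023) treat a single vector. Wang et al. (2014) orthogonalize both before and after truncating, and Liu & Aravkin (2021) truncate column by column. Mitliagkas et al. (2013) and Hardt & Price (2014) study block power iterations without truncation.

### 2.1. Streaming Sparse PCA

The samples $\mathbf x_t\in\mathbb R^p$ are independent with law $\mathcal N(0,\mathbf\Sigma)$. The spike model is the case $\mathbf\Sigma=\mathbf A\mathbf A^\top+\sigma^2\mathbf I_p$, but we do not need this form. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\mathbf\Sigma$, and fix $k<p$ with $\lambda_k>0$. Write

$$\mathbf\Sigma=\mathbf U_k\mathbf\Lambda_k\mathbf U_k^\top+\mathbf U_{k,\perp}\mathbf\Lambda_{k,\perp}\mathbf U_{k,\perp}^\top,\qquad \mathbf\Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k),$$

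where $[\mathbf U_k,\mathbf U_{k,\perp}]$ is orthogonal. We assume that $\mathbf U_k$ vanishes outside a set $\mathcal S$ of at most $s$ rows, and that the truncation level $\gamma$ satisfies $s\le\gamma\le p$.

The algorithm receives $\mathbf Q_0\in\mathbb R^{p\times k}$ with orthonormal columns, chosen independently of the stream and not necessarily sparse (Remark 1 covers dependent sparse starts). For $\tau=0,\dots,T-1$, where $T\ge1$, it performs three steps:

1. Compute $\mathbf Y=\hat{\mathbf\Sigma}_\tau\mathbf Q_\tau$, where $\hat{\mathbf\Sigma}_\tau=\frac1B\sum_{t=B\tau+1}^{B(\tau+1)}\mathbf x_t\mathbf x_t^\top$.
2. Let $\mathcal J$ index $\gamma$ rows of $\mathbf Y$ with the largest Euclidean norms.
3. Let $\mathbf Q_{\tau+1}$ be the Q-factor in a thin QR factorization of $\mathbf P_{\mathcal J}\mathbf Y$.

We write $\mathbf W_\tau=\hat{\mathbf\Sigma}_\tau-\mathbf\Sigma$, $\mathbf E_\tau=\mathbf U_{k,\perp}^\top\mathbf Q_\tau$ and $\theta_\tau=\|\mathbf E_\tau\|_2$.

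#### 2.1.1. Proof of the Main Theorem

**Lemma 3.** *For any value of $\mathbf W_\tau$, the set $\mathcal F=\mathcal S\cup\mathcal J$ satisfies*

$$\lambda_k\sqrt{1-\theta_\tau^2}\;\|\mathbf E_{\tau+1}\|_F\le 2\lambda_{k+1}\|\mathbf E_\tau\|_F+2\|\mathbf P_{\mathcal F}\mathbf W_\tau\mathbf Q_\tau\|_F.$$

*Proof.* Put $\mathbf G=\mathbf\Lambda_k\mathbf U_k^\top\mathbf Q_\tau$, $\mathbf X=\mathbf U_k\mathbf G$ and $\mathbf Z=\mathbf P_{\mathcal J}\mathbf Y$. We bound $\|\mathbf X-\mathbf Z\|_F$ from both sides.

Since $\mathbf Z$ retains the $\gamma$ largest rows of $\mathbf P_{\mathcal F}\mathbf Y$, it is a closest matrix to $\mathbf P_{\mathcal F}\mathbf Y$ in Frobenius norm among those with at most $\gamma$ nonzero rows. The matrix $\mathbf X=\mathbf P_{\mathcal F}\mathbf X$ is one of the competitors. Also, $\mathbf Y-\mathbf X=\mathbf U_{k,\perp}\mathbf\Lambda_{k,\perp}\mathbf E_\tau+\mathbf W_\tau\mathbf Q_\tau$. By the triangle inequality,

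$$\|\mathbf X-\mathbf Z\|_F\le2\|\mathbf P_{\mathcal F}(\mathbf Y-\mathbf X)\|_F\le2\lambda_{k+1}\|\mathbf E_\tau\|_F+2\|\mathbf P_{\mathcal F}\mathbf W_\tau\mathbf Q_\tau\|_F.\tag{2}$$

The projector $\mathbf\Pi=\mathbf I-\mathbf Q_{\tau+1}\mathbf Q_{\tau+1}^\top$ annihilates $\mathbf Z$, whatever the rank of $\mathbf Z$. Since $\mathbf G$ is square,

$$\|\mathbf X-\mathbf Z\|_F\ge\|\mathbf\Pi\mathbf U_k\mathbf G\|_F\ge\sigma_{\min}(\mathbf G)\,\|\mathbf\Pi\mathbf U_k\|_F.$$

Finally, $\|\mathbf\Pi\mathbf U_k\|_F^2=k-\|\mathbf U_k^\top\mathbf Q_{\tau+1}\|_F^2=\|\mathbf E_{\tau+1}\|_F^2$, and $\sigma_{\min}(\mathbf G)\ge\lambda_k\sqrt{1-\theta_\tau^2}$ because $\mathbf Q_\tau^\top\mathbf U_k\mathbf U_k^\top\mathbf Q_\tau=\mathbf I-\mathbf E_\tau^\top\mathbf E_\tau$. □

**Theorem 1.** *In the setting above, let $\eta>0$, $0<\epsilon<1$ and $0<\delta\le1$. Suppose that $\phi\triangleq\max\{\theta_0,\epsilon\}<1$, that*

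$$\rho\triangleq\frac{2\sqrt k\,\lambda_{k+1}+2\eta\lambda_k}{\lambda_k\sqrt{1-\phi^2}}<1,$$

*and that*

$$B\ge\frac{32\lambda_1^2\,[\,k(s+\gamma)\log5+\gamma\log p+\log(T/\delta)\,]}{\epsilon^2\eta^2\lambda_k^2}.\tag{3}$$

*Then, with probability at least $1-\delta$, we have $\theta_\tau\le\max\{\rho^\tau\phi,\epsilon\}$ for all $0\le\tau\le T$.*

*Proof.* Let $\xi=\eta\epsilon\lambda_k$. Since $\rho<1$ forces $\eta<1/2$, we have $\xi\le\lambda_1$. The iterate $\mathbf Q_\tau$ is independent of $\mathbf W_\tau$, so we may condition on it and apply Lemma 2 with $L=\lambda_1$ and $m=s+\gamma$. Take a union bound over the $T$ blocks and the at most $p^\gamma$ sets $\mathcal J$ of size $\gamma$. By (3), with probability at least $1-\delta$,

$$\|\mathbf P_{\mathcal S\cup\mathcal J}\mathbf W_\tau\mathbf Q_\tau\|_F\le\xi\qquad\text{for all }\tau<T\text{ and all }|\mathcal J|=\gamma.\tag{4}$$

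Assume (4), and let $b_\tau=\max\{\rho^\tau\phi,\epsilon\}\in[\epsilon,\phi]$. We have $\theta_0\le b_0$. If $\theta_\tau\le b_\tau$, then $\|\mathbf E_\tau\|_F\le\sqrt k\,b_\tau$, and Lemma 3 gives

$$\theta_{\tau+1}\le\|\mathbf E_{\tau+1}\|_F\le\frac{2\sqrt k\,\lambda_{k+1}b_\tau+2\eta\lambda_k\epsilon}{\lambda_k\sqrt{1-\phi^2}}\le\rho\,b_\tau\le b_{\tau+1}.\tag{5}$$

The theorem follows by induction. □

It remains to check that the hypotheses of Yang and Xu imply those of Theorem 1.

**Corollary 1.** *(Theorems 1 and A-7, (Yang & Xu, 2015), with $k$ in place of $k^2$) In the same setting, let $\eta>0$, $0<\epsilon<1$, $\phi=\max\{\theta_0,\epsilon\}$ and*

$$\mu=\frac{(k+1)\lambda_{k+1}+2\eta\lambda_k}{\lambda_k},\qquad f=\max\left\{\frac{(2+\sqrt2)\mu}{\sqrt k},\frac\eta k\right\}.$$

*Suppose that*

$$\phi<\frac{1-\mu^2}{\sqrt{1-\mu^2}+(\mu+1)f},\tag{6}$$

*which presupposes $\mu<1$, and that*

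$$T\ge\frac{\log(\epsilon/\phi)}{\log\big[\mu/(\sqrt{1-\phi^2}-f\phi)\big]},\qquad B\ge\frac{c\,k\lambda_1^2[(s+2\gamma)\log p+\log T]}{\epsilon^2\eta^2\lambda_k^2},$$

*where $c=224$. Then $\|\mathbf U_{k,\perp}^\top\mathbf Q_T\|_2\le\epsilon$ with probability at least $1-s^{-10}$.*

*Proof.* Put $r=\sqrt{1-\mu^2}$. Inequality (6) says that $r\phi+(1+\mu)f\phi<r^2$. In particular $\phi<r$ and $f\phi<1-\mu$, so

$$\phi^2+(\mu+f\phi)^2=\phi^2+\mu^2+(2\mu+f\phi)f\phi<r\phi+\mu^2+(1+\mu)f\phi<1.$$

Thus $\mu<\sqrt{1-\phi^2}-f\phi$. Since $2\sqrt k\le k+1$,

$$\rho\le\frac{\mu}{\sqrt{1-\phi^2}-f\phi}<1,$$

and the condition on $T$ gives $\rho^T\phi\le\epsilon$.

Take $\delta=s^{-10}$. As $p\ge2$ and $1\le s\le\gamma\le p$, we have $\log5\le3\log p$ and $10\log s\le4(s+2\gamma)\log p$. The bracket in (3) is therefore at most $7k[(s+2\gamma)\log p+\log T]$, and Theorem 1 applies. □

#### 2.1.2. Remarks

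**Remark 1.** With $c=1024$, Corollary 1 also holds when $\mathbf Q_0$ depends on the samples, provided that it has at most $\gamma$ nonzero rows and $\phi$ is a fixed upper bound for $\max\{\theta_0,\epsilon\}$.

To see this, choose the set $\mathcal N$ of Lemma 1 in each $\gamma$-dimensional coordinate subspace. This gives at most $(5p)^\gamma$ unit vectors. Apply Lemma 2 to each of them as a single column, with threshold $\xi/(2\sqrt k)$. Over all blocks and all $\mathcal J$, the failure probability is at most

$$T\,p^{2\gamma}\,5^{s+2\gamma}\exp\left(-\frac{B\xi^2}{128k\lambda_1^2}\right)\le s^{-10}.$$

Lemma 1 implies $\|\mathbf M\|_2\le2\max_{\mathbf v\in\mathcal N}\|\mathbf M\mathbf v\|_2$ for every matrix $\mathbf M$. So, outside the failure event, $\|\mathbf P_{\mathcal S\cup\mathcal J}\mathbf W_\tau\mathbf q\|_2\le\xi/\sqrt k$ for every $\gamma$-sparse unit vector $\mathbf q$. This gives (4) at each step where $\mathbf Q_\tau$ has at most $\gamma$ nonzero rows. That property persists along the induction: (2) and (5) give $\|\mathbf X-\mathbf Z\|_F<\sigma_{\min}(\mathbf X)$, so $\mathbf Z$ has full rank and $\mathbf Q_{\tau+1}$ is supported on $\mathcal J$.

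**Remark 2.** The factor $\sqrt k$ in $\rho$ comes only from converting between norms. Redefine $\phi=\max\{\|\mathbf E_0\|_F,\epsilon\}$, and suppose that $\phi<1$ and

$$\rho\triangleq\frac{2\lambda_{k+1}+2\eta\lambda_k}{\lambda_k\sqrt{1-\phi^2}}<1.$$

Under (3), the same induction gives $\|\mathbf E_\tau\|_F\le\max\{\rho^\tau\phi,\epsilon\}$ for all $\tau\le T$, with probability at least $1-\delta$. Thus, for small enough $\phi$ and $\eta$, the gap $\lambda_k>2\lambda_{k+1}$ suffices for every $k$, whereas (6) requires $\lambda_k>(k+1)\lambda_{k+1}$.

### 2.2. Streaming Sparse ECA

The same proof covers the elliptical version of the algorithm. Let the $\mathbf x_t$ be independent samples from any distribution without atoms, and put

$$\mathbf y_i=\frac{\mathbf x_{2i-1}-\mathbf x_{2i}}{\|\mathbf x_{2i-1}-\mathbf x_{2i}\|_2},\qquad\mathbf K=\mathbb E[\mathbf y_1\mathbf y_1^\top].$$

For even $B$, streaming sparse ECA runs the algorithm of Section 2.1 on the $B/2$ vectors $\mathbf y_i$ of each block. Here $\lambda_j$ and $\mathbf U_k$ refer to $\mathbf K$, and we make the same assumptions on $\lambda_k$, $\mathbf U_k$, $\gamma$ and $\mathbf Q_0$ as in Section 2.1.

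**Theorem 2.** *Under these assumptions, Theorem 1 and Corollary 1 hold for streaming sparse ECA with $\lambda_1^2$ replaced by $2$ in their conditions on $B$.*

*Proof.* Gaussianity was used only to obtain (1). If $\mathbf Q$ has orthonormal columns and $\|\mathbf V\|_F=1$, then $\langle\mathbf V,\mathbf y_i\mathbf y_i^\top\mathbf Q\rangle=\mathbf y_i^\top\mathbf Q\mathbf V^\top\mathbf y_i$ lies in $[-1,1]$. Hoeffding's lemma (Hoeffding, 1963) states that a variable $Z$ with values in $[-1,1]$ satisfies $\mathbb Ee^{u(Z-\mathbb EZ)}\le e^{u^2/2}$. Hence (1) holds with $L=1$, and Lemma 2 holds with $L=1$ and $B/2$ samples. Since $\xi\le\lambda_k\le\operatorname{tr}\mathbf K=1$, the remaining proofs apply unchanged. □

This implies Theorem A-9 of Yang & Xu (2015), whose block size carries the larger factor $k^2(1+\lambda_1(\mathbf K))^2$ in place of $k$.
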